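\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A\!\!}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\Sset}{\mathsf S}
\newcommand{\Zset}{\mathsf Z}
\newcommand{\Win}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ot}{\overline\theta}
\newcommand{\umin}{\upsilon_{\min}}
\newcommand{\umax}{\upsilon_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Two Timescales and No More:\\ A Characterization of Globally Convergent EM Algorithms with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
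\noindent Stochastic, incremental and two-timescale versions of the Expectation-Maximization (EM) algorithm all pass a linear combination of past E-steps to the M-step. We determine exactly which combinations keep the global convergence of EM. In the curved exponential family, a time-invariant linear scheme converges on every model if and only if it is an average of past E-steps and past iterates in which both sets of weights are nonnegative and nonincreasing with age, and all data blocks are weighted alike. Every such scheme satisfies a finite-time bound under arbitrary E-step errors. Every other scheme can stay away from stationarity forever on a finite log-linear model. The threshold persists with Robbins-Monro stepsizes. Two nested averages converge almost surely, whatever the ratio of their stepsizes. For three or more, with any fixed ratios, there is a model on which the algorithm fails with probability arbitrarily close to one. As applications, we obtain exact convergence regions for several families of EM methods, and explicit bounds for the two-timescale algorithms of Karimi and Li.
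\end{abstract}

\section{Introduction}

Fitting a latent variable model to observations $y_1,\dots,y_n$ leads to the generally nonconvex problem
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}\ \overline{\mathcal L}(\theta):=R(\theta)-\frac1n\sum_{i=1}^n\log\int f(z,y_i;\theta)\,\mu(\mathrm dz),
\end{equation}
where $R$ is a regularizer. We work in the curved exponential family,
\[
f(z,y;\theta)=f_0(z,y)\exp\big(\ip{S(z,y)}{\phi(\theta)}-\psi(\theta)\big),\qquad S(z,y)\in\R^d .
\]
The EM algorithm \citep{dlr} alternates two maps. The E-step averages over $i$ the posterior means $\overline s_i(\theta):=\int S(z,y_i)\,p(z|y_i;\theta)\,\mu(\mathrm dz)$. The M-step turns a statistic $s$ into the parameter
\[
\ot(s):=\operatorname*{argmin}_{\theta\in\Theta}\ \{R(\theta)+\psi(\theta)-\ip{s}{\phi(\theta)}\}.
\]

A major reason for the success of EM is that it approaches stationarity without any tuning \citep{wu}. When $n$ is large or the posterior is intractable, the exact E-step is replaced by an average of cheap and noisy ones. \citet{kl22} proposed to nest two averages, one against the index sampling noise and one against the Monte Carlo (MC) noise. Their guarantees require stepsizes tuned to the constants of the model. They also keep on the right-hand side the gap between the two averages, which depends on the trajectory.

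This leaves a basic question open: \emph{which ways of combining past E-steps preserve the model-free convergence of EM?} In particular, is a second average harmless, and could one add a third? We answer the question for all time-invariant linear schemes. The two-stage structure turns out to be the general form of a convergent scheme.

\subsection{Prior Work}

Monte Carlo EM (MCEM), its stochastic approximation version (SAEM), incremental EM and online EM are due to \citet{wt}, \citet{dlm}, \citet{nh} and \citet{cm}. An incremental SAEM was studied by \citet{kmr}. Finite-time bounds were obtained for exact E-steps by \citet{kwml} and \citet{fmw}, and for simulated E-steps by \citet{kl22}, \citet{fm} and \citet{gruffaz}. These are sufficient conditions for particular algorithms. General results on two-timescale stochastic approximation let the ratio of the stepsizes tend to zero \citep{borkar,vidya}, and extrapolated EM methods are usually protected by a likelihood test \citep{sr}. We know of no earlier necessary and sufficient condition for a general class of EM schemes.

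Our positive results build on the free energy of \citet{nh} and on the proximal and mirror descent descriptions of EM \citep{ch,kks}. Nonincreasing kernels are a classical hypothesis for scalar Volterra equations \citep{londen}.

Our negative results borrow an idea from control theory. \citet{ks} use linear programming duality to turn the absence of a Zames-Falb multiplier \citep{zf} into a destabilizing nonlinearity in high dimension. \citet{gtd} use symmetric cycles to prove that the heavy-ball method does not accelerate. Both works deal with one unknown gradient map. EM has two in series, and they must come from a single statistical model. The main new step here is to solve the resulting multiplier equation in closed form, using the Wiener-Hopf factorization of random walks.

\subsection{Contributions}

\begin{itemize}
\item We characterize the linear schemes, batch or incremental, that converge on every model. Their weights may have any sign and infinite support. They are exactly the schemes of \emph{two-timescale type} defined below (Theorem~\ref{thm:main}).
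\item For all these schemes we prove a pathwise finite-time bound. The E-step errors are arbitrary, and they enter the bound only after being averaged (Theorem~\ref{thm:rate}).
\item With proportional decreasing stepsizes, two nested averages always converge, while three or more can fail (Theorem~\ref{thm:rm}).
\item We derive exact convergence regions for nested averaging, momentum and delays. We also remove the gap term from the bounds of \citet{kl22} (Corollaries~\ref{cor:regions} and~\ref{cor:vr}).
\end{itemize}

Section~\ref{sec:algo} defines the schemes and Section~\ref{sec:analysis} states the results. Section~\ref{sec:proofs} contains their proofs and Section~\ref{sec:app} the applications. Two computations are carried out in the Appendix.

\section{EM Algorithms with Memory}\label{sec:algo}

Split the data into $m\ge1$ blocks of equal size, which are visited cyclically. For $k\in\Z$, let $T_k(s)$ be the average of $\overline s_i(\ot(s))$ over the block $k \bmod m$. The EM map and its residual are
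\[
T(s):=\frac1m\sum_{k=1}^mT_k(s),\qquad h(s):=T(s)-s .
\]
The case $m=n$ is incremental. The case $m=1$ covers batch methods. It also covers methods that draw random indices, by counting the sampling noise as an error.

\subsection{Stochastic Approximation and Nested Averages}

Let $u_k$ be the output of the E-step at iteration $k$, computed at the parameter $\ot(s_k)$. The \emph{$r$-stage cascade} with stepsizes $\gamma^i_k\in(0,1]$ is
\begin{equation}\label{eq:cascade}
S^0_{k+1}=u_k,\qquad S^i_{k+1}=S^i_k+\gamma^i_k\,(S^{i-1}_{k+1}-S^i_k)\quad(1\le i\le r),\qquad s_{k+1}=S^r_{k+1}.
\end{equation}
It starts \emph{at rest} if $S^i_0=s_0$ for $1\le i\le r$. One stage gives SAEM, and two stages give the update of \citet{kl22}.

\subsection{Linear Schemes and Kernels of Two-Timescale Type}

A \emph{kernel} is a real sequence $(w_j)_{j\ge0}$ such that
\[
\sum_j(j+1)|w_j|<\infty,\qquad \sum_jw_j=1,\qquad \gcd\{j+1:w_j\ne0\}=1 .
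\]
Given a bounded \emph{history} $(u_k)_{k<0}$ and errors $(\xi_k)_{k\ge0}$, it defines the scheme
\begin{equation}\label{eq:scheme}
s_k=\sum_{j\ge0}w_j\,u_{k-1-j},\qquad u_k=T_k(s_k)+\xi_k\qquad(k\ge0).
\end{equation}
The gcd condition only excludes schemes that split into several recursions that never interact. The scheme starts at rest if $u_k=s_0$ for all $k<0$. Cascades with constant stepsizes, incremental tables, momentum and fixed delays are all of the form~\eqref{eq:scheme}.

We write $\widehat w(t)=\sum_jw_jt^j$ and $|w|=\sum_j|w_j|$, and similarly for other sequences.

\begin{definition}\label{def:tts}
A kernel is of \emph{two-timescale type} if
\[
\widehat w(t)\,\big(1-t\,\widehat b(t)\big)=\widehat a(t)\qquad(|t|<1)
\]
for summable sequences $a_0\ge a_1\ge\dots\ge0$ and $b_0\ge b_1\ge\dots\ge0$, where $a_0>0$ and $a$ is constant on each set $\{lm,\dots,lm+m-1\}$, $l\ge0$.
\end{definition}

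Letting $t\uparrow1$ gives $|a|+|b|=1$, and it follows that $w\ge0$. In recursive form, these are the schemes
\[
s_{k+1}=\sum_{j\ge0}a_j\,u_{k-j}+\sum_{j\ge0}b_j\,s_{k-j}.
\]
One memory acts on the E-steps and another on the iterates. Table~\ref{tab} gives examples. We define the mean delay $\tau:=\sum_j(j+1)w_j$ and set $\chi:=\tau|a|$. Differentiating at $t=1$ shows that
\begin{equation}\label{eq:chi}
\chi=1+\sum_jj\,(a_j+b_j).
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Method & $a_j$ & $b$\\
\hline
Batch EM, MCEM & $\mathbf 1\{j=0\}$ & $0$\\
SAEM, online EM & $\gamma(1-\gamma)^j$ & $0$\\
Incremental EM & $m^{-1}\mathbf 1\{j<m\}$ & $0$\\
Incremental SAEM & $\gamma m^{-1}\mathbf 1\{j<m\}$ & $(1-\gamma,0,0,\dots)$\\
Two-timescale EM & $\gamma\rho(1-\rho)^j$ & $(1-\gamma,0,0,\dots)$\\
\hline
\end{tabular}
\caption{Known methods with constant stepsizes. The incremental ones use the cyclic order, and the others have $m=1$.}\label{tab}
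\end{table}

\section{Global Convergence and Finite-Time Analysis}\label{sec:analysis}

\textbf{Notation:} We set $\eta(s):=\phi(\ot(s))$, $G(s):=(R+\psi)(\ot(s))$ and $V(s):=\overline{\mathcal L}(\ot(s))$. The initial gap is $\Delta:=V(s_0)-\inf V$.

\subsection{Assumptions and Intermediate Lemmas}

\begin{assumption}\label{a1}
The integrals in~\eqref{eq:problem} are positive and finite, and $\overline{\mathcal L}$ is bounded below. The values $S(z,y_i)$ with $f_0(z,y_i)>0$, $i\le n$, form a set of diameter $C_S<\infty$. This set lies in an open convex set $\Sset\subseteq\R^d$.
\end{assumption}

\begin{assumption}\label{a2}
The M-step has a unique solution for $s\in\Sset$. The map $\eta$ is continuously differentiable on $\Sset$, and its Jacobian satisfies $\umin I\preceq B(s)\preceq\umax I$ with $\umin>0$.
\end{assumption}

These are versions of the compactness and conditioning assumptions of \citet{kwml} and \citet{kl22}. Put $\Lambda:=\max\{\umax/\umin,\ \umax C_S^2\}\ge1$.

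Our counterexamples are \emph{finite log-linear models}. In such a model, the complete datum is a cell of a finite table and the observation is a function of the cell. Moreover $\phi(\theta)=\theta\in\R^d$, $\psi$ is the log-partition function, and $R$ is a positive multiple of $\|\theta\|^2$. These models satisfy A\ref{a1} and A\ref{a2} with $\Sset=\R^d$.

Let $A_k(\eta)$ be the average over block $k$ of $\log\int f_0(z,y_i)e^{\ip{S(z,y_i)}{\eta}}\mu(\mathrm dz)$, and let $A$ be the average of the $A_k$. Then $V=G-A\circ\eta$. With $W(s):=\ip{s}{\eta(s)}-G(s)$, define
\begin{align}
D(s',s)&:=G(s)-\ip{s'}{\eta(s)}+W(s'),\label{eq:D}\\
\KL_k(s',s)&:=A_k(\eta(s))-A_k(\eta(s'))-\ip{T_k(s')}{\eta(s)-\eta(s')}.\label{eq:KL}
\end{align}
The first is the suboptimality of $\ot(s)$ in the M-step at $s'$. The second is the average Kullback-Leibler divergence between the posteriors of block $k$ at $\ot(s')$ and at $\ot(s)$. Both are nonnegative and vanish when $s=s'$. We write $\KL$ for the average of the $\KL_k$. The first lemma collects standard facts.

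\begin{lemma}\label{lem:basic}
Assume A\ref{a1}-A\ref{a2}. On $\Sset$, each map $\overline s_i\circ\ot$ is $\Lambda$-Lipschitz, and
\[
\nabla V=-Bh,\qquad D(s',s)\ge\frac{\umin}2\|s'-s\|^2,\qquad V(T(s))\le V(s)-\frac{\umin}{2}\|h(s)\|^2 .
\]
\end{lemma}

\begin{proof}
The derivative of a posterior mean with respect to $\eta$ is a covariance matrix, of norm at most $C_S^2$. This gives the Lipschitz bound. The function $W$ is a supremum of affine functions and has the continuous subgradient $\eta$. Hence $\nabla W=\eta$, $\nabla^2W=B$, and $D$ is the Bregman divergence of $W$. Differentiating $V=\ip{s}{\eta}-W-A\circ\eta$ gives $\nabla V=-Bh$. Finally, $V(x)+\KL(s,x)-D(T(s),x)$ does not depend on $x$. Compare its values at $x=s$ and $x=T(s)$.
\end{proof}

The next lemma provides a Lyapunov function for every kernel of two-timescale type. It is the objective plus a penalty for each piece of stale information.

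\begin{lemma}\label{lem:energy}
Assume A\ref{a1}-A\ref{a2}, and let $a,b$ be as in Definition~\ref{def:tts}. Let $(s_k)_{k\in\Z}$ be any sequence in $\Sset$ that is constant for $k\le0$. Define
\begin{align*}
\mathcal Q_k(x)&:=|a|\,V(x)+\sum_{j\ge0}a_j\KL_{k-j}(s_{k-j},x)+\sum_{j\ge0}b_jD(s_{k-j},x),\\
\mathsf d_k&:=s_{k+1}-\sum_{j\ge0}a_jT_{k-j}(s_{k-j})-\sum_{j\ge0}b_js_{k-j},
\end{align*}
and $\Phi_k:=\mathcal Q_{k-1}(s_k)$. Then $\Phi_0=|a|V(s_0)$, $\Phi_k\ge|a|V(s_k)$, and
\[
\Phi_{k+1}\le\Phi_k-D(s_{k+1},s_k)+\ip{\mathsf d_k}{\eta(s_{k+1})-\eta(s_k)} .
\]
\end{lemma}

\begin{proof}
The first two claims are immediate. Since $a$ is constant on blocks of length $m$, we have $\sum_ja_jA_{k-j}=|a|A$. The terms in $A\circ\eta$ therefore cancel in $\mathcal Q_k$. Using \eqref{eq:D}, \eqref{eq:KL} and $|a|+|b|=1$, and ignoring terms that do not depend on $x$, we get
\[
\mathcal Q_k(x)=G(x)-\ip{s_{k+1}-\mathsf d_k}{\eta(x)}+\text{cst}=D(s_{k+1},x)+\ip{\mathsf d_k}{\eta(x)}+\text{cst}.
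\]
Hence $\Phi_{k+1}=\mathcal Q_k(s_k)-D(s_{k+1},s_k)+\ip{\mathsf d_k}{\eta(s_{k+1})-\eta(s_k)}$. The terms $j=0$ of $\mathcal Q_k(s_k)$ vanish, so
\[
\Phi_k-\mathcal Q_k(s_k)=\sum_{j\ge1}(a_{j-1}-a_j)\KL_{k-j}(s_{k-j},s_k)+\sum_{j\ge1}(b_{j-1}-b_j)D(s_{k-j},s_k)\ge0 .\qedhere
\]
\end{proof}

\subsection{Global Convergence of EM Algorithms with Memory}

We count the history as an error by setting $\xi_k:=u_k-T_k(s_0)$ for $k<0$. The averaged error is $\overline\xi_k:=\sum_{j\ge0}w_j\xi_{k-1-j}$.

\begin{theorem}\label{thm:rate}
Assume A\ref{a1}-A\ref{a2}, and let $w$ be of two-timescale type. For every trajectory of~\eqref{eq:scheme} in $\Sset$ and every $K\ge1$,
\[
\frac1{\umax^2}\sum_{k<K}\|\nabla V(s_k)\|^2\le\sum_{k<K}\|h(s_k)\|^2\le30\,\Lambda^6\chi^2\Big(\frac{2\tau\Delta}{\umin}+\sum_{k<K}\|\overline\xi_k\|^2\Big),
\]
where the sums start at $k=0$.
\end{theorem}

The bound is deterministic, so it also applies to biased or Markovian errors. Our main result is that it has a converse. Call a kernel \emph{globally convergent} if, with exact E-steps, $\nabla V(s_k)\to0$ for every bounded history and every model that satisfies A\ref{a1}-A\ref{a2} with $\Sset=\R^d$.

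\begin{theorem}\label{thm:main}
Let $m\ge1$. A kernel is globally convergent if and only if it is of two-timescale type. If $w$ is not of this type, the following hold with exact E-steps.
\begin{enumerate}
\item[(i)] There are a finite log-linear model with $n=m$ and $C_S=\sqrt2$, and a nonempty set of histories, open in the supremum norm, for which $\|h(s_k)\|\ge1/(4m)$ for all $k\ge0$.
\item[(ii)] If $w_j>0$ for all $j$, there are such a model and a start at rest for which $\|h(s_k)\|\ge1/(4m)$ for all large $k$.
\end{enumerate}
\end{theorem}

One might hope that decreasing stepsizes remove the obstruction. They do not. Consider the cascade~\eqref{eq:cascade} with $m=1$, started at rest in $\Sset$. Let $u_k$ be the average of $S(z,y_{i_k})$ over $M\ge1$ independent posterior draws, where the index $i_k$ is uniform. Take
\begin{equation}\label{eq:steps}
\gamma^i_k=c_i\gamma_k\in(0,1),\qquad c_i>0,\qquad\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty .
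\end{equation}

\begin{theorem}\label{thm:rm}
Fix $M$ and any stepsizes satisfying~\eqref{eq:steps}.
\begin{enumerate}
\item[(i)] If $r=2$, then $\nabla V(s_k)\to0$ almost surely, for every model satisfying A\ref{a1}-A\ref{a2}.
\item[(ii)] If $r\ge3$, then for every $\delta>0$ there are a finite log-linear model with $n=1$ and $C_S=\sqrt2$, a point $s_0$ and an integer $K_0$ such that
\[
\mathbb P\big(\|h(s_k)\|\ge1/3\ \text{ for all }k\ge K_0\big)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

\noindent Remarks: (a) The counterexamples depend on the scheme, and their dimension and condition number may be large. They do not conflict with guarantees for stepsizes tuned to a given model, for stepsize ratios that tend to zero, or for adaptive methods. (b) Convergence always refers to the gradient. We make no claim about convergence of the iterates to a single point.

\section{Proofs}\label{sec:proofs}

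\subsection{Proof of Theorem~\ref{thm:rate}}

The idea is to subtract the averaged error from the iterates and to apply Lemma~\ref{lem:energy} to what remains. Set $s_k=s_0$ for $k<0$, and define
\[
\check s_k:=\sum_{j\ge0}w_jT_{k-1-j}(s_{k-1-j})\qquad(k\in\Z).
\]
Since $w\ge0$, we have $\check s_k\in\Sset$. The function $\widehat a$ vanishes at the $m$-th roots of unity other than $1$, and so does $\widehat w$. Thus $w$ gives mass $1/m$ to each residue class modulo $m$, and $\check s_k=T(s_0)$ for $k\le0$. It follows that $s_k-\check s_k=\overline\xi_{\max(k,0)}$ for all $k$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:init}
V(\check s_0)\le V(s_0),\qquad\|\overline\xi_0\|^2=\|h(s_0)\|^2\le2\Delta/\umin .
\end{equation}

Write $\|x_k\|_K^2$ for $\sum_{0\le k<K}\|x_k\|^2$, and let $E^2:=2\tau\Delta/\umin+\|\overline\xi_k\|_K^2$. By Definition~\ref{def:tts}, $\check s_{k+1}=\sum_ja_jT_{k-j}(s_{k-j})+\sum_jb_j\check s_{k-j}$. The defect of the sequence $\check s$ is therefore
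\[
\mathsf d_k=\sum_ja_j\big(T_{k-j}(s_{k-j})-T_{k-j}(\check s_{k-j})\big).
\]
Jensen's inequality, \eqref{eq:init} and $\sum_jja_j\le\tau|a|$ give
\[
\|\mathsf d_k\|_K^2\le\Lambda^2|a|\Big(|a|\,\|\overline\xi_k\|_K^2+\|\overline\xi_0\|^2\sum_jja_j\Big)\le\Lambda^2|a|^2E^2 .
\]
Lemma~\ref{lem:energy} for $\check s$, together with Young's inequality, gives
\[
\Phi_{k+1}\le\Phi_k-\frac{\umin}4\|\check s_{k+1}-\check s_k\|^2+\frac{\umax^2}{\umin}\|\mathsf d_k\|^2 .
\]
Summing over $k<K$ and using $\tau|a|\ge1$, we obtain
\begin{equation}\label{eq:incr}
\|\check s_{k+1}-\check s_k\|_K^2\le\frac{4|a|\Delta}{\umin}+4\Lambda^4|a|^2E^2\le6\Lambda^4|a|^2E^2 .
\end{equation}

It remains to pass from increments to residuals. Since $\sum_ja_jT_{k-j}=|a|T$,
\[
|a|\,h(\check s_k)=\check s_{k+1}-\check s_k+\sum_ja_j\big(T_{k-j}(\check s_k)-T_{k-j}(\check s_{k-j})\big)+\sum_jb_j(\check s_k-\check s_{k-j})-\mathsf d_k .
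\]
We have $\|\check s_k-\check s_{k-j}\|_K\le j\|\check s_{k+1}-\check s_k\|_K$. By \eqref{eq:chi} and \eqref{eq:incr}, $\|h(\check s_k)\|_K\le(\sqrt6\Lambda^3\chi+\Lambda)E$. The map $h$ is $2\Lambda$-Lipschitz, so $\|h(s_k)\|_K\le(\sqrt6+3)\Lambda^3\chi E$. Finally $(\sqrt6+3)^2\le30$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $w$ is of two-timescale type and that the E-steps are exact. Then $\|\overline\xi_k\|\le(\sum_{j\ge k}w_j)\sup_{l<0}\|\xi_l\|$ is square summable, and Theorem~\ref{thm:rate} gives $\nabla V(s_k)\to0$.

The converse rests on three lemmas. Define $v$ on $\Z$ by $v(j)=w_{j-1}$ for $j\ge1$ and $v(j)=0$ otherwise. Call a summable sequence $P$ on $\Z$ a \emph{multiplier} if $P(j)\le0$ for $j\ne0$ and $\sum_jP(j)=0$. On the unit circle,
\begin{equation}\label{eq:real}
\operatorname{Re}\widehat P(t)=\sum_{j\ne0}|P(j)|\,(1-\operatorname{Re}t^j).
\end{equation}
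So $\widehat P(t)=0$ only if $t^j=1$ for every $j$ in the support of $P$. In particular, the transform of a nonzero multiplier has finitely many zeros on the circle. We use two classical results.

\begin{itemize}
\item \emph{Wiener-Hopf factorization} \citep[Sections XII.3 and XVIII.3]{feller}. For a probability law $\pi\ne\delta_0$ on $\Z$, we have $\delta_0-\pi=c\,(\delta_0-\pi^+)*(\delta_0-\pi^-)$. Here $c>0$, and $\pi^+$ and $\pi^-$ are subprobability measures on the positive and on the negative integers.
\item \emph{The theorem of \citet{cd}.} If $\pi\neq\delta_0$ is a probability law on $\Z$ and $H=\pi*H$ is bounded, then the gcd of the support of $\pi$ is a period of $H$.
\end{itemize}

\begin{lemma}\label{lem:wh}
If $P+v*Q=0$ for two multipliers that are not both zero, then $w$ is of two-timescale type for $m=1$. If $P$ is supported on $m\Z$, it is of two-timescale type for $m$ blocks.
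\end{lemma}

\begin{proof}
If $Q=0$ then $P=0$. If $P=0$, then $\widehat Q$ vanishes on an arc around $1$, and so $Q=0$. Hence both are nonzero, and we can factorize:
\[
P=c_P(\delta_0-p^+)*(\delta_0-p^-),\qquad Q=c_Q(\delta_0-q^+)*(\delta_0-q^-).
\]
Rescale so that $c_Q=1$. The renewal sequence $U=\sum_{l\ge0}(q^-)^{*l}$ takes values in $[0,1]$ and satisfies $(\delta_0-q^-)*U=\delta_0$. Let $H:=(\delta_0-p^-)*U$. It is bounded and supported on $j\le0$, with $H(0)=1$, and
\begin{equation}\label{eq:H}
(\delta_0-q^-)*H=\delta_0-p^- .
\end{equation}

\emph{Step 1: $H$ is periodic on $j\le0$.} Convolving $P+v*Q=0$ with $U$ gives
\[
c_P(\delta_0-p^+)*H=-v*(\delta_0-q^+).
\]
The right-hand side vanishes on $j\le0$, so $H(j)=\sum_{i\ge1}p^+(i)H(j-i)$ for $j\le0$. Taking suprema shows that $p^+$ has mass one. The same recursion extends $(H(j))_{j\le0}$ to a bounded solution on $\Z$. By the Choquet-Deny theorem, this solution has period $N_0:=\gcd\operatorname{supp}p^+$.

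\emph{Step 2: $H=1$ on $j\le0$.} Write $H(-j)=\sum_\zeta c_\zeta\zeta^j$ for $j\ge0$, where $\zeta$ ranges over the $N_0$-th roots of unity. For $|t|>1$, equation~\eqref{eq:H} reads
\[
\big(1-\widehat{q^-}(t)\big)\sum_\zeta\frac{c_\zeta}{1-\zeta/t}=1-\widehat{p^-}(t).
\]
Suppose that $c_\zeta\ne0$ for some $\zeta\ne1$. The right-hand side is bounded, so $\widehat{q^-}(\zeta)=1$. Also $\widehat{p^+}(\zeta)=1$, by the definition of $N_0$. Hence $\widehat P(\zeta)=\widehat Q(\zeta)=0$. By~\eqref{eq:real}, both transforms are invariant under $t\mapsto\zeta t$. So is $\widehat v$, which is continuous and equals $-\widehat P/\widehat Q$ outside a finite set. Then $\zeta^j=1$ on the support of $v$, which contradicts the gcd condition.

\emph{Step 3: identification.} At $j=-1$, equation~\eqref{eq:H} now gives $q^-(-1)=1+p^-(-1)$. This forces $q^-=\delta_{-1}$, and then \eqref{eq:H} gives $p^-=0$. Thus $P$ is supported on $j\ge0$, while $Q$ is supported on $j\ge-1$ with $Q(-1)=-1$. For $j\ge0$, set
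\[
a_j:=\sum_{i>j}|P(i)|,\qquad b_j:=\sum_{i>j}|Q(i)| .
\]
These sequences are nonnegative and nonincreasing, and $a_0=P(0)>0$. For $0<|t|<1$,
\[
\widehat P(t)=(1-t)\,\widehat a(t),\qquad t\,\widehat Q(t)=-(1-t)\big(1-t\,\widehat b(t)\big).
\]
The equation $\widehat P+t\,\widehat w\,\widehat Q=0$ becomes $\widehat a=\widehat w\,(1-t\,\widehat b)$. The factorization of $Q$ shows that $t\,\widehat b=\widehat{q^+}$. So $b$ is summable, and hence so is $a$. If $P$ is supported on $m\Z$, then $a$ is constant on blocks of length $m$.
\end{proof}

The second lemma says that any other kernel leaves the peak of some periodic signal in place, although it only looks at the past. We write $\Z_N=\Z/N\Z$.

\begin{lemma}\label{lem:peak}
Suppose that $w$ is not of two-timescale type. For every large multiple $N$ of $m$, there is $x:\Z_N\to\R$ such that
\begin{align}
x(0)&>x(l)&&\text{for all nonzero }l\in m\Z_N,\label{eq:peak1}\\
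\sum_jv(j)x(j)&>\sum_jv(j)x(j+l)&&\text{for all nonzero }l\in\Z_N.\label{eq:peak2}
\end{align}
\end{lemma}

\begin{proof}
Suppose that the system is infeasible for infinitely many $N$. By Gordan's alternative, a nontrivial nonnegative combination of its constraint vectors then vanishes. That is, $P^N+v*Q^N=0$ on $\Z_N$, where
\[
P^N=\sum_{0\ne l\in m\Z_N}\alpha_l(\delta_0-\delta_l),\qquad Q^N=\sum_{0\ne l\in\Z_N}\beta_l(\delta_0-\delta_l),
\]
and the coefficients are nonnegative with total sum one. View $P^N$ and $Q^N$ as periodic sequences on $\Z$. They are bounded by one, so along a subsequence they converge pointwise to some $P$ and $Q$. By dominated convergence, $P+v*Q=0$.

Both limits are nonpositive away from $0$, $P$ is supported on $m\Z$, and $P(0)+Q(0)=1$. For $N>2L$ we have $\sum_{|j|\le L}P^N(j)\ge0$, and likewise for $Q^N$. So $P$ and $Q$ are summable with nonnegative sums. Summing $P+v*Q=0$ shows that both sums are zero. Thus $P$ and $Q$ are multipliers, and Lemma~\ref{lem:wh} gives a contradiction.
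\end{proof}

The third lemma builds a statistical model whose M-step selects the largest of finitely many affine functions. We write $\be_z$ for the coordinate vectors and $s(z)$ for the coordinates.

\begin{lemma}\label{lem:model}
Let $\Zset_1,\dots,\Zset_m$ be disjoint nonempty subsets of a finite set $\mathcal I$. Let $\ell_p$ be finitely many affine functions on $\R^{\mathcal I}$, with gradients $x_p$. For all $\varrho,\epsilon>0$, there are $\lambda\ge1/\epsilon$ and a finite log-linear model with $n=m$ and $\Theta=\R^{\mathcal I}$ such that:
\begin{enumerate}
\item[(a)] the posterior of observation $i$ is proportional to $e^{\theta(z)}$ on $\Zset_i$, and $S(z,y_i)=\be_z$;
\item[(b)] if $\|s\|\le\varrho$, then $\ot(s)/\lambda$ is within $\epsilon$ of the convex hull of $\{x_p:\ell_p(s)\ge\max_{p'}\ell_{p'}(s)-\epsilon\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell=\max_p\ell_p$, $L=\max_p\|x_p\|$ and $\Zset=\bigcup_i\Zset_i$. The cube $\mathcal C=[-\varrho-1,\varrho+1]^{\mathcal I}$ is a finite union of polytopes on which $\ell$ is affine. Let $\Sigma$ be the set of their vertices, so that
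\[
\psi_0(x):=\max_{\sigma\in\Sigma}\{\ip{\sigma}{x}-\ell(\sigma)\}=\max_{\sigma\in\mathcal C}\{\ip{\sigma}{x}-\ell(\sigma)\}.
\]
Choose $C$ so large that $\psi_1(x):=\max\{\psi_0(x),\ \max_{z\in\Zset}x(z)-C\}$ equals $\psi_0(x)$ for $\|x\|\le L$. Choose $\alpha>0$ with $\alpha L\le1$ and $2\alpha L^2\le\epsilon$.

The cells of the model are the elements of the disjoint union of $\Zset$ and $\Sigma$. A cell $z\in\Zset_i$ has probability proportional to $e^{\theta(z)-\lambda C}$ and produces the observation $i$. A cell $\sigma\in\Sigma$ has probability proportional to $e^{\ip{\sigma}{\theta}-\lambda\ell(\sigma)}$ and produces the observation $0$. The data are $y_i=i$, and $R(\theta)=\alpha\|\theta\|^2/(2\lambda)$. This gives (a).

Let $\|s\|\le\varrho$, and let $\sigma$ minimize $\alpha\ell(\sigma)+\|\sigma-s\|^2/2$ over $\R^{\mathcal I}$. Then $x^*:=(s-\sigma)/\alpha$ belongs to $\partial\ell(\sigma)$. It is therefore a convex combination of gradients $x_p$ with $\ell_p(\sigma)=\ell(\sigma)$. In particular $\|s-\sigma\|\le\alpha L$. So $\sigma\in\mathcal C$, and these indices satisfy $\ell_p(s)\ge\ell(s)-\epsilon$.

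The point $\sigma$ attains the maximum over $\mathcal C$ that defines $\psi_0(x^*)$, so $s-\alpha x^*=\sigma\in\partial\psi_0(x^*)$. Since $\psi_1\ge\psi_0$ with equality at $x^*$, the point $x^*$ minimizes $\psi_1(x)+\alpha\|x\|^2/2-\ip{s}{x}$. The point $\ot(s)/\lambda$ minimizes the same expression with $\psi(\lambda x)/\lambda$ in place of $\psi_1(x)$. If $J$ is the number of cells, then $0\le\psi(\lambda x)/\lambda-\psi_1(x)\le\lambda^{-1}\log J$. Strong convexity gives $\|\ot(s)/\lambda-x^*\|^2\le2\log J/(\alpha\lambda)$. Taking $\lambda$ large proves (b).
\end{proof}

\noindent\textbf{Prescribing the first steps.} To handle a start at rest, we use the fading initial condition as a clock. Suppose that $\star\in\mathcal I$ lies in no $\Zset_i$, and that $s_k(\star)=\omega_k$ for a deterministic, strictly decreasing sequence $(\omega_k)$. Given labels $z_0,\dots,z_{K_0-1}$, with $z_k$ in the set $\Zset_i$ visited at time $k$, add the affine functions
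\begin{equation}\label{eq:clock}
\ell'_k(s)=s(z_k)+\Gamma\big\{(s(\star)-\omega_{K_0})^2-(s(\star)-\omega_k)^2\big\},\qquad k<K_0 .
\end{equation}
For large $\Gamma$, two facts hold on $\|s\|\le\varrho$. If $s(\star)=\omega_k$ with $k<K_0$, then $\ell'_k$ exceeds all the other functions by more than one. If $s(\star)\le\omega_{K_0}$, then every added function lies more than one below the original ones. By Lemma~\ref{lem:model}, the posterior at time $k<K_0$ concentrates on $z_k$ as $\epsilon\to0$. From time $K_0$ on, the added functions play no role in (b).

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}, (i) and (ii):} Take $N\ge2m$ and $x$ from Lemma~\ref{lem:peak}, with $\sum_{j\ge N}|v(j)|\le1/(4m)$. Let $\mathcal I=\Z_N\cup\{\star\}$, and let $\Zset_i$ be the class of $i$ modulo $m$. For $p\in\Z_N$, let $\ell_p(s)=\sum_{z\in\Z_N}x(p-z)s(z)$. The reference cycle is $\tilde s_k=\sum_jv(j)\be_{k-j}$, with indices modulo $N$.

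We have $\ell_p(\tilde s_k)=\sum_jv(j)x(j+p-k)$. By~\eqref{eq:peak2}, this has its unique maximum at $p=k$. Choose $0<\delta\le1/(4m)$ so that this remains true on the closed ball of radius $\delta$ around each $\tilde s_k$. By~\eqref{eq:peak1}, the gradient of $\ell_k$, restricted to the class of $k$, has its unique maximum at $k$. Lemma~\ref{lem:model}, with $\varrho=|w|+1$ and small $\epsilon$, therefore gives a model in which
\begin{equation}\label{eq:lock}
\|s-\tilde s_k\|\le\delta\quad\Longrightarrow\quad\|T_k(s)-\be_k\|\le\frac{\delta}{2|w|}.
\end{equation}
If $\sup_{k<0}\|u_k-\be_k\|<\delta/|w|$, induction gives $\|s_k-\tilde s_k\|\le\delta$ for all $k\ge0$. Coordinate $k$ of $T(s_k)$ is then at least $(1-\delta)/m$. Coordinate $k$ of $s_k$ is at most $1/(4m)+\delta$. Hence $\|h(s_k)\|\ge1/(4m)$, which proves (i). Since $\|\nabla V\|\ge\umin\|h\|$, the kernel is not globally convergent.

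For (ii), start at rest at $\be_\star$. Then $s_k(\star)=\omega_k:=\sum_{j\ge k}w_j$, which decreases strictly to zero. Choose $K_0$ with $\sqrt2\,\omega_{K_0}\le\delta/2$, and add the functions~\eqref{eq:clock} with $z_k=k$. For small $\epsilon$, we have $\|u_k-\be_k\|\le\delta/2$ for $k<K_0$, and \eqref{eq:lock} holds whenever $s(\star)\le\omega_{K_0}$. Induction gives $\|s_k-\tilde s_k\|\le\sqrt2\,\omega_k+\delta/2\le\delta$ for $k\ge K_0$, and we conclude as before. \qed

\subsection{Proof of Theorem~\ref{thm:rm}}

\textbf{Two stages.} Write $\rho_k=c_1\gamma_k$, $\beta_k=c_2\gamma_k$ and $Y_k=S^1_{k+1}-s_k$, so that $s_{k+1}-s_k=\beta_kY_k$. Starting from $U_0=T(s_0)$ and $\Pi_0=\KL(s_0,\cdot)$, define
\[
U_{k+1}=(1-\rho_k)U_k+\rho_kT(s_k),\qquad\Pi_{k+1}=(1-\rho_k)\Pi_k+\rho_k\KL(s_k,\cdot).
\]
Let $\zeta_k=S^1_k-U_k$ and $F_k=V(s_k)+\Pi_k(s_k)$. As in Lemma~\ref{lem:energy},
\[
\beta_k\big(V(x)+\Pi_{k+1}(x)\big)+(1-\beta_k)D(s_k,x)=D(s_{k+1},x)+\beta_k\ip{\zeta_{k+1}}{\eta(x)}+\text{cst}.
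\]
Compare $x=s_{k+1}$ with $x=s_k$, divide by $\beta_k$, and use Young's inequality. This gives
\begin{equation}\label{eq:free}
F_{k+1}\le F_k-\rho_k\Pi_k(s_k)-\frac{\umin}4\beta_k\|Y_k\|^2+\frac{\umax^2}{\umin}\beta_k\|\zeta_{k+1}\|^2 .
\end{equation}
The E-step is conditionally unbiased, so $\E\|\zeta_{k+1}\|^2\le(1-\rho_k)^2\E\|\zeta_k\|^2+\rho_k^2C_S^2$. Multiplying by $1+\rho_k$ and summing shows that $\sum_k\rho_k\E\|\zeta_{k+1}\|^2<\infty$. Since $F_k$ is bounded below, both negative terms in~\eqref{eq:free} have summable expectations.

Next, $h(s_k)=(1-\rho_k)(T(s_k)-U_k)+Y_k-\zeta_{k+1}$. The inequalities of Pinsker and Jensen give $\|T(s_k)-U_k\|^2\le C_S^2\,\Pi_k(s_k)/2$. Therefore $\sum_k\gamma_k\|h(s_k)\|^2<\infty$ almost surely, and so $\liminf\|h(s_k)\|=0$. The iterates are bounded, so $\|h(s_{k+1})-h(s_k)\|\le C\gamma_k$ for a constant $C$. Each passage of $\|h(s_k)\|$ from above $2\epsilon$ to below $\epsilon$ thus adds at least $\epsilon^3/C$ to the series. There are finitely many such passages, so $h(s_k)\to0$.

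\medskip
\noindent\textbf{Three or more stages.} We make the latent label travel around $\Z_N$. The M-step aims $\nu$ positions ahead of the average past label, and gives a bonus of order $\nu^2$ to the label it aims at. The bonus also creates a pull toward labels that were just visited. After three averages, those labels carry a mass of order only $\nu^{-3}$, so the pull is too weak to stop the motion.

Write the output of the cascade as $s_k=\omega_ks_0+\sum_{l<k}\omega_{k,l}u_l$. The weights are positive and sum to one. The sequence $\omega_k$ is strictly decreasing. To see this, run the cascade from $s_0=1$ with zero input. Induction on $k$ and $i$ gives $S^{i-1}_{k+1}<S^i_{k+1}<S^i_k$.

Fix an integer $\nu\ge1$. For probability laws $q_0,q_1,\dots$ on $\Z$, set
\[
\mu_k=\sum_{l<k}\omega_{k,l}\operatorname{mean}(q_l),\qquad\Win_k=\{p\in\Z:|p-\nu-\mu_k|\le2\}.
\]
Call the sequence \emph{admissible} if each $q_k$ is supported on $\Win_k$. Let $\mathcal I=\Z_N\cup\{\star\}$ and $\Zset_1=\Z_N$. We identify $\Win_k$ with its image in $\Z_N$, and write $|\cdot|_N$ for the distance to $N\Z$. Define $\kappa=6(\nu+4)^2$ and
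\[
\tilde s_k=\omega_k\be_\star+\sum_{l<k}\omega_{k,l}\,(q_l\bmod N),\qquad\ell_p(s)=\kappa\,s(p)-\sum_{z\in\Z_N}|p-\nu-z|_N^2\,s(z)\quad(p\in\Z_N).
\]
The following deterministic lemma is proved in Appendix~\ref{app:window}.

\begin{lemma}\label{lem:window}
Let $r\ge3$. There are $\nu$, $N>5$ and $K_0$ such that, for every admissible sequence and every $k\ge K_0$,
\[
\ell_p(\tilde s_k)<\max_{p'}\ell_{p'}(\tilde s_k)-2\quad\text{for all }p\notin\Win_k,\qquad\text{and}\qquad\sum_{p\in\Win_k}\tilde s_k(p)\le\frac1{10}.
\]
\end{lemma}

Choose $\delta_0\in(0,1/100]$ so that no $\ell_p$ changes by more than $1/2$ over a distance $\delta_0$. Fix admissible point masses $q_k=\delta_{z_k}$ for $k<K_0$, and add the functions~\eqref{eq:clock}. Apply Lemma~\ref{lem:model} with $\varrho=1$, and start at rest at $\be_\star$.

Each $u_k$ is a probability vector on $\Z_N$. Let $\mathcal G_k=\{z_k\}$ for $k<K_0$, and $\mathcal G_k=\Win_k$ afterwards. Let $o_k$ be the mass of $u_k$ outside $\mathcal G_k$. Define $q_k$ recursively by moving that mass to the first point of $\mathcal G_k$. This sequence is admissible, and
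\begin{equation}\label{eq:leak}
\|s_k-\tilde s_k\|\le2\sum_{l<k}\omega_{k,l}\,o_l .
\end{equation}
Let $k^*$ be the first time at which $\|s_k-\tilde s_k\|>\delta_0$.

Suppose that $K_0\le k<k^*$. By Lemmas~\ref{lem:model} and~\ref{lem:window}, $\ot(s_k)/\lambda$ is within $\epsilon$ of a convex combination $x$ of the gradients of the $\ell_p$ with $p\in\Win_k$. We have $x(z)\le0$ outside $\Win_k$. The window has at most five points, so one of them satisfies $x(z)\ge\kappa/5-(\nu+4)^2\ge1$. The posterior mass outside $\mathcal G_k$ is therefore at most $\pi:=Ne^{-\lambda(1-2\epsilon)}$. By~\eqref{eq:clock}, the same bound holds for $k<K_0$. Note that $\pi\to0$ as $\epsilon\to0$.

Given the past, $o'_k:=o_k\mathbf 1\{k<k^*\}$ has mean and variance at most $\pi$. Set $Z_0=0$ and
\[
Z_{k+1}=(1-c_1\gamma_k)Z_k+c_1\gamma_k\big(o'_k-\E[o'_k\,|\,u_0,\dots,u_{k-1}]\big).
\]
Then $Z_k^2+c_1^2\pi\sum_{l\ge k}\gamma_l^2$ is a nonnegative supermartingale. The maximal inequality gives
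\[
\mathbb P\Big(\sup_kZ_k>\delta_0/4\Big)\le16\,c_1^2\,\pi\,\delta_0^{-2}\sum_l\gamma_l^2 .
\]
Take $\epsilon$ so small that this is at most $\delta$ and that $\pi\le\delta_0/4$.

Feed $(o'_k)$ to the cascade started at zero. Its first stage is at most $\pi+Z_k$, and its later stages are averages of values of the first. On the event $\sup_kZ_k\le\delta_0/4$, we thus have $\sum_{l<k}\omega_{k,l}o'_l\le\delta_0/2$ for all $k$. By~\eqref{eq:leak}, $k^*=\infty$ on this event. For $k\ge K_0$, the coordinates of $h(s_k)$ in $\Win_k$ then sum to at least $1-\pi-1/10-\sqrt5\,\delta_0\ge0.87$. Hence $\|h(s_k)\|\ge0.87/\sqrt5>1/3$. \qed

\section{Applications}\label{sec:app}

\subsection{Exact Convergence Regions}

\begin{corollary}\label{cor:regions}
In (a) and (b), consider a cascade with constant stepsizes, sorted as $\gamma^1\le\dots\le\gamma^r$.
\begin{enumerate}
\item[(a)] For $m=1$, it is globally convergent if and only if $\sum_{i\ge2}(1-\gamma^i)\le1$. So two stages always converge, and three converge exactly when $\gamma^2+\gamma^3\ge1$, however small $\gamma^1$ is.
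\item[(b)] For $m\ge2$, feed it with the incremental average $m^{-1}\sum_{j<m}u_{k-j}$. It is globally convergent if and only if $\gamma^i=1$ for all $i\ge2$.
\item[(c)] Let $m=1$, $0\le\beta<1$ and $0<\gamma<2(1+\beta)$. The momentum scheme $s_{k+1}=s_k+\gamma(u_k-s_k)+\beta(s_k-s_{k-1})$ is globally convergent if and only if $\gamma\le(1-\sqrt\beta)^2$.
\item[(d)] The delayed scheme $s_{k+1}=s_k+\gamma(u_{k-1}-s_k)$ is not globally convergent for any $\gamma\in(0,1)$.
\item[(e)] Every globally convergent kernel has mean delay $\tau\ge(m+1)/2$. Equality holds only for incremental EM, which is batch EM when $m=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:main}. Put $\alpha_i=1-\gamma^i$. The kernel of the cascade has transform $\prod_i\gamma^i/(1-\alpha_it)$, whatever the order of the stages. In (b), this is multiplied by $m^{-1}\sum_{j<m}t^j$. A kernel of two-timescale type satisfies
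\[
w_0=a_0>0,\qquad w_1/w_0=a_1/a_0+b_0,\qquad w_j\ge a_0b_0^j .
\]
In both cases, the last inequality gives $b_0\le\limsup_j w_j^{1/j}=\alpha_1$.

(a) Here $w_1/w_0=\sum_i\alpha_i$, so $\sum_i\alpha_i\le1+\alpha_1$ is necessary. Conversely, take $b=(\alpha_1,0,\dots)$. Then $a_j$ is proportional to the sum of all monomials of degree $j$ in $\alpha_2,\dots,\alpha_r$. Hence $a_{j+1}\le a_j\sum_{i\ge2}\alpha_i\le a_j$.

(b) Here $w_1/w_0=1+\sum_i\alpha_i$, so $\sum_i\alpha_i\le\alpha_1$ is necessary. Table~\ref{tab} gives the converse.

(c) If $\gamma\le(1-\sqrt\beta)^2$, both roots of $X^2-(1+\beta-\gamma)X+\beta$ lie in $[0,1)$, and the scheme is a two-stage cascade. Otherwise the roots are nonreal or have a negative sum. In either case $w$ has a negative entry.

(d) Here $w_0=0$.

(e) By~\eqref{eq:chi}, $\tau\ge1/|a|+\sum_jja_j/|a|\ge1+(m-1)/2$. Equality forces $|a|=1$ and $a_j=0$ for $j\ge m$.
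\end{proof}

Part (b) shows that an incremental table already uses one of the two available memories. This agrees with the choice $\rho=1$ that \citet{kl22} make for incremental SAEM.

\subsection{Variance Reduced Two-Timescale EM}

Consider the two-stage cascade with constant stepsizes $\rho,\gamma\in(0,1]$, started at rest. Keep a table whose entry $\tilde S^k_i$ is an MC estimate of $\overline s_i(\ot(s_{t^k_i}))$, where $t^k_i\le k$ and $t^0_i=0$. At iteration $k$, draw $i_k$ uniformly and compute a fresh estimate $\tilde S$ of $\overline s_{i_k}(\ot(s_k))$. Use the proxy
\[
u_k=\tilde S-\tilde S^k_{i_k}+\frac1n\sum_{i=1}^n\tilde S^k_i .
\]
Following \citet{kl22}, the \emph{variance reduced} version recomputes the whole table every $n$ iterations. The \emph{fast incremental} version recomputes one entry at $s_k$ at the end of iteration $k$, with an independent uniform index $j_k$. Each estimate averages $M$ independent posterior draws and has conditional variance at most $\sigma^2$. One can always take $\sigma^2=C_S^2/M$.

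\begin{corollary}\label{cor:vr}
Assume A\ref{a1}-A\ref{a2}, and that the iterates stay in $\Sset$. If $\gamma_*:=\min\{\rho,\gamma\}\le(23\Lambda^3n^{2/3})^{-1}$, then both versions satisfy
\[
\frac1K\sum_{k<K}\E\|h(s_k)\|^2\le2880\,\Lambda^6\Big(\frac{\Delta}{\umin\gamma_*K}+\gamma_*\sigma^2\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:vr}. The right-hand side does not depend on the trajectory, and the larger of the two stepsizes is unrestricted. Optimizing over $\gamma_*$ gives the rate $O(n^{2/3}/K+1/\sqrt{MK})$, which tends to zero with a fixed number of MC samples.

\section{Conclusion}

Among time-invariant linear schemes, EM keeps its model-free convergence exactly when it has at most two fading memories, one for the E-steps and one for the iterates. Each such scheme decreases a penalized objective when the E-steps are exact, and is stable under arbitrary errors. Each other scheme can be trapped near a cycle by a finite log-linear model. For nested averages with proportional Robbins-Monro stepsizes, the boundary lies exactly between two stages and three. It remains open how much larger the convergent class is for a specific family of models, such as Gaussian mixtures.

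\appendix

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

The constants $C,c>0$, and those hidden in $O(\cdot)$, depend only on $c_1,\dots,c_r$. A constant $C_\nu$ may also depend on $\nu$ and on $(\gamma_k)$. None of them depends on $k$, on $N$ or on the admissible sequence. We choose $\nu$ first, then $N$, then $K_0$. Let $t_k=\sum_{l<k}\gamma_l$ and $\tau_0=\sum_i1/c_i$.

\medskip
\noindent\emph{Step 1: the weights.} Unrolling~\eqref{eq:cascade}, with $l_{r+1}=k-1$, gives
\[
\omega_{k,l}=\sum_{l=l_1\le\dots\le l_r<k}\ \prod_{i=1}^r\Big(c_i\gamma_{l_i}\prod_{l_i<j\le l_{i+1}}(1-c_i\gamma_j)\Big)\le C\gamma_l\,(t_k-t_l)^{r-1}e^{-(t_k-t_l)\min_ic_i}.
\]
The same expansion gives $\omega_k\le C(1+t_k)^{r-1}e^{-t_k\min_ic_i}$. Since $r\ge3$,
\begin{equation}\label{eq:weights}
\omega_{k,l}\le C\gamma_l\,(t_k-t_l)^2e^{-c(t_k-t_l)},\qquad\omega_k\le Ce^{-ct_k}.
\end{equation}

\medskip
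\noindent\emph{Step 2: the speed of $\mu_k$.} Feed the means of the $q_k$ to the cascade started at zero. Let $\boldsymbol\mu_k\in\R^r$ be the vector of its stages, whose last coordinate is $\mu_k$. The input at time $k$ is within $2$ of $\mu_k+\nu$.

Define $(\mathsf Ag)^i=c_i(g^{i-1}-g^i)$, with $g^0:=g^r$. This is the generator of an irreducible Markov chain. Its eigenvalues on the quotient $\R^r/\R\mathbf 1$ therefore have negative real parts. By Lyapunov's theorem, the quotient has a Euclidean norm $[\,\cdot\,]$ such that $[g+\gamma\mathsf Ag]\le(1-2c\gamma)[g]$ for all small $\gamma>0$.

Let $\boldsymbol\mu^*$ have coordinates $-(\nu/\tau_0)\sum_{j\le i}1/c_j$. It satisfies $\mathsf A\boldsymbol\mu^*+c_1\nu\be_1=(\nu/\tau_0)\mathbf 1$. So $g_k=\boldsymbol\mu_k-\boldsymbol\mu^*$ obeys
\begin{equation}\label{eq:gap}
g_{k+1}=g_k+\gamma_k\Big(\frac\nu{\tau_0}\mathbf 1+\mathsf Ag_k+O\big(1+\gamma_k\nu+\gamma_k[g_k]\big)\Big).
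\end{equation}
As $\gamma_k\to0$, we get $[g_{k+1}]\le(1-c\gamma_k)[g_k]+C\gamma_k$ for all large $k$. Hence $[g_k]\le C_\nu$ for all $k$. Moreover, there is $k_1$, independent of the admissible sequence, such that $[g_k]\le C$ and $\gamma_k\le1/\nu$ for $k\ge k_1$. If $\nu$ is large, the last coordinate of~\eqref{eq:gap} gives
\begin{equation}\label{eq:speed}
\mu_{k+1}-\mu_k\ge\frac{\nu\gamma_k}{2\tau_0}\quad(k\ge k_1),\qquad|\mu_{k+1}-\mu_k|\le C_\nu\gamma_k\quad(k\ge0).
\end{equation}

Let $Y$ have law $\omega_k\delta_0+\sum_{l<k}\omega_{k,l}q_l$, and let $X=Y-\mu_k$. Then $\E X=0$. On the component $q_l$ we have $|X|\le C_\nu(1+t_k-t_l)$, and on the component $\delta_0$ we have $|X|\le C_\nu t_k$. By~\eqref{eq:weights},
\begin{equation}\label{eq:moment}
\E X^4\le C_\nu .
\end{equation}

\medskip
\noindent\emph{Step 3: the mass of one label.} Represent $p\in\Z_N$ by an integer such that $\alpha:=p-\nu-\mu_k$ lies in $[-N/2,N/2]$. Suppose that $|\alpha|\le N/4$. The mass $\tilde s_k(p)$ has three sources.

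The first consists of the times $k_1\le l<k$ at which the integer $p$ itself lies in $\Win_l$. At these times $|\mu_l-\mu_k-\alpha|\le2$. By~\eqref{eq:speed}, they satisfy $t_k-t_l\le2\tau_0(|\alpha|+2)/\nu$, and their stepsizes $\gamma_l$ sum to at most $(8\tau_0+1)/\nu$. By~\eqref{eq:weights}, they contribute at most $C(|\alpha|+2)^2/\nu^3$. We fix $\nu$ so large that $C\kappa/\nu^3\le1/16$.

The second source consists of the other integers congruent to $p$. If $N\ge2\nu$, they contribute at most $\mathbb P(|X|\ge N/4)$, which tends to zero as $N\to\infty$ by~\eqref{eq:moment}. The third consists of the times $l<k_1$, whose total weight tends to zero as $k\to\infty$. So, for large $N$ and $k$,
\begin{equation}\label{eq:mass}
\kappa\,\tilde s_k(p)\le\frac{(|\alpha|+2)^2}{16}+\frac18 .
\end{equation}
The window has at most five points, each with $|\alpha|\le2$, and $\kappa\ge150$. This proves the second claim of the lemma.

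\medskip
\noindent\emph{Step 4: the maximizer.} For every $p$,
\[
0\le\ell_p(\tilde s_k)-\kappa\,\tilde s_k(p)+\E|\alpha-X|_N^2\le\omega_kN^2 .
\]
If $|\alpha|\le N/4$, then
\[
0\le\alpha^2+\E X^2-\E|\alpha-X|_N^2\le4\,\E\big[X^2\mathbf 1\{|X|>N/4\}\big].
\]
Take $N$ large, using~\eqref{eq:moment}, and then $K_0$ large, so that both upper bounds are at most $1/16$ for $k\ge K_0$. Put $\Psi_p=\ell_p(\tilde s_k)+\E X^2$. There are three cases to compare.
\begin{itemize}
\item Some $p$ has $|\alpha|\le1/2$. For this $p$, $\Psi_p\ge-1/4$.
\item If $2<|\alpha|\le N/4$, then \eqref{eq:mass} gives $\Psi_p\le-3\alpha^2/4+1/4<-11/4$.
\item If $|\alpha|>N/4$, then $|\alpha-X|_N\ge N/8$ with probability at least $1/2$ when $N$ is large. Hence $\Psi_p\le\kappa+1+C_\nu-N^2/128$, which is below $-11/4$ for large $N$.
\end{itemize}
This proves the first claim. \qed

\section{Proof of Corollary~\ref{cor:vr}}\label{app:vr}

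Take $m=1$, and let $H=\sum_{k<K}\E\|h(s_k)\|^2$ and $\Xi=\sum_{k<K}\E\|\xi_k\|^2$, with sums starting at $k=0$. Both are finite. The errors $\xi_k=u_k-T(s_k)$ are martingale differences, whatever the table contains. They remain so conditionally on the whole sequence $(j_k)$.

The kernel is symmetric in $\rho$ and $\gamma$, so we may take $b=(1-\gamma_*,0,\dots)$. Then $|a|=\gamma_*$, $\tau\le2/\gamma_*$ and $\chi\le2$. Also $\sum_jw_j^2\le\max_jw_j\le\gamma_*$. The history contributes the deterministic term $-h(s_0)\sum_{j\ge k}w_j$ to $\overline\xi_k$. By~\eqref{eq:init}, $\sum_{k<K}\E\|\overline\xi_k\|^2\le2\tau\Delta/\umin+\gamma_*\Xi$. Theorem~\ref{thm:rate} gives
\begin{equation}\label{eq:Hbound}
H\le120\,\Lambda^6\Big(\frac{8\Delta}{\umin\gamma_*}+\gamma_*\Xi\Big).
\end{equation}
The conditional variance of $u_k$ is at most the second moment of $\tilde S-\tilde S^k_{i_k}$. Therefore
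\begin{equation}\label{eq:Xbound}
\Xi\le6K\sigma^2+\frac{3\Lambda^2}{n}\sum_{i=1}^n\sum_{k<K}\E\|s_k-s_{t^k_i}\|^2 .
\end{equation}

Let $\beta=(1-\rho)(1-\gamma)$, so that $\gamma\rho/(1-\beta)\le\gamma_*$. Eliminating the first stage of the cascade gives $s_{j+1}-s_j=\gamma\rho\sum_{0\le l\le j}\beta^{j-l}(h(s_l)+\xi_l)$. Hence
\[
s_k-s_{t^k_i}=\sum_{l<k}c_{k,l}\big(h(s_l)+\xi_l\big),\qquad c_{k,l}=\gamma\rho\sum_{j=l}^{k-1}\beta^{j-l}\,\mathbf 1\{t^k_i\le j\}\in[0,\gamma_*].
\]
The event $\{t^k_i\le j\}$ is independent of the iterations up to $j$. Its probability is at most $\pi_{k-1-j}$, where $\pi_l=(1-1/n)^l$ in the fast incremental version and $\pi_l=\mathbf 1\{l<n\}$ in the variance reduced version. In both cases $\sum_l\pi_l\le n$ and $\sum_l\sqrt{\pi_l}\le2n$.

For the drift, the inequalities of Minkowski and Young give $\sum_{k<K}\E\|\sum_lc_{k,l}h(s_l)\|^2\le4n^2\gamma_*^2H$. For the noise, $c_{k,l}$ is independent of $\xi_l$, and $\sum_k\E c_{k,l}\le n\gamma_*$. By orthogonality,
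\[
\sum_{k<K}\E\Big\|\sum_lc_{k,l}\xi_l\Big\|^2\le\gamma_*\sum_{k<K}\sum_{l<k}\E c_{k,l}\;\E\|\xi_l\|^2\le n\gamma_*^2\,\Xi .
\]
Substituting in~\eqref{eq:Xbound} gives $\Xi\le6K\sigma^2+24\Lambda^2n^2\gamma_*^2H+6\Lambda^2n\gamma_*^2\,\Xi$. Since $6\Lambda^2n\gamma_*^2\le1/2$, we obtain $\Xi\le12K\sigma^2+48\Lambda^2n^2\gamma_*^2H$. Then \eqref{eq:Hbound} becomes
\[
H\le\frac{960\,\Lambda^6\Delta}{\umin\gamma_*}+1440\,\Lambda^6\gamma_*K\sigma^2+5760\,\Lambda^8n^2\gamma_*^3\,H .
\]
The last coefficient is at most $5760/23^3<1/2$, which proves the corollary. \qed

\end{document}
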